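# Exponential Lower Bounds for Composing Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic generating circuit (PGC) may have negative weights, so its syntax does not guarantee that it defines a distribution. Zhang, Juba and Van den Broeck obtain valid PGCs by combining known distributions through mixtures, products on disjoint scopes, and hierarchical composition. We show that this method is exponentially incomplete at every nesting depth. Suppose all symmetric and nonsymmetric determinantal point processes and all strongly Rayleigh distributions are free building blocks. Some polynomial-size PGC on $n$ variables is still at total variation distance $1-2^{-\Omega(n)}$ from every composition of size $2^{cn}$, for a constant $c>0$. More generally, a family of building blocks closed under marginalization and external fields either obeys such a bound or approximates every distribution in linear size. We also prove that smaller PGCs do not suffice as building blocks. For $n^4\le s\le 2^{cn}$, some PGC of size $O(s)$ can be approximated by composing PGCs of size $s$ only if the composition has size $2^{\Omega(n/\log s)}$.

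## 1 Introduction

Probabilistic generating circuits (Zhang et al., 2021) represent a distribution by an arithmetic circuit for its generating polynomial. They support exact marginal inference, and they efficiently represent both decomposable probabilistic circuits (PCs) and determinantal point processes (DPPs). Their advantage over PCs comes from negative weights (Agarwal & Bläser, 2024; Broadrick et al., 2024). These weights also make PGCs difficult to design, since it is NP-hard to decide whether a given circuit represents a distribution (Harviainen et al., 2023).

The usual remedy is to assemble a model from parts that are known to be valid. Zhang et al. (2021) give three operations for this purpose: sum, product and *hierarchical composition*. They apply them to DPPs to obtain their DetPGC and SimplePGC models. Harviainen et al. (2023) suggest learning PGCs composed of subcircuits of moderate size. This leads to the question that we study: *Given sufficiently rich building blocks and unlimited nesting, can these operations efficiently approximate every small PGC?*

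Earlier lower bounds concern circuits without such building blocks. Spanning trees require exponential-size monotone circuits and PCs (Jerrum & Snir, 1982; Martens & Medabalimi, 2014; see also Zhang et al., 2020). The closest result to ours is by Chattopadhyay et al. (2022), who use spanning trees of bounded-degree expanders to obtain the optimal order $2^{\Omega(n)}$. These arguments rely on a small circuit being a short sum of products, which fails once a single DPP is allowed. Anzai and Hino (2026) bound the error of approximation by one DPP. We know of no published superpolynomial lower bound for arbitrarily nested compositions of DPPs.

We answer the question negatively for two broad kinds of building blocks.

- **Families that miss some fixed distribution.** If a family cannot approach some fixed distribution by local reweighting, marginalization and local noise, then some polynomial-size PGCs require compositions of size $2^{\Omega(n)}$. This covers symmetric and nonsymmetric DPPs, strongly Rayleigh and strongly log-concave distributions, and ferromagnetic Ising models, even when they are used together.
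- **All PGCs of size $s$.** For $n^4\le s\le2^{cn}$, some PGC of size $O(s)$ requires compositions of size $2^{\Omega(n/\log s)}$. Any smaller composition that approximates this PGC must contain a building block within a constant factor of its size.

Our distributions are spanning trees of an expander, stored as parent pointers, with each pointer encoded by a lookup table. A composition that keeps an encoded pointer together can tell it too little about its neighbors. A composition that splits the pointer needs a building block that knows the table.

Section 2 defines the model. Section 3 states the lower bounds and discusses their tightness. Section 4 constructs the distributions and derives the theorems from a sequence of lemmas. Section 5 concludes, and Appendix A contains the remaining proofs.

## 2 Compositional Circuits

The generating polynomial of a distribution $p$ on $\{0,1\}^n$ is $\sum_x p(x)z^x$, where $z^x=\prod_i z_i^{x_i}$. We identify $p$ with this polynomial. A PGC computes it from variables and constants, using products and sums with real weights. The size of a PGC is its number of edges. Logarithms are to base 2.

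### 2.1 Gates and Composition

Fix an integer $d\ge2$. All constants below may depend on $d$. A *gate* with $m$ inputs is a distribution $\alpha$ on $\{0,\dots,d-1\}^m$.

**Definition 1.** Let $B_1,\dots,B_m$ be disjoint sets of variables, called *blocks*. For each $i$ and each $a\in\{0,\dots,d-1\}$, let $f_{i,a}$ be a generating polynomial in the variables of $B_i$. Their *composition* by $\alpha$ is
$$\sum_{\mathbf a}\alpha(\mathbf a)\prod_{i=1}^m f_{i,a_i}.$$

In words, we draw $\mathbf a$ from $\alpha$ and then draw the blocks independently, block $i$ from $f_{i,a_i}$. The hierarchical composition of Zhang et al. (2021) is the case $d=2$ with every $f_{i,0}=1$. Our lower bounds hold for the more general operation.

**Definition 2.** Let $\mathcal G$ be a nonempty family of gates. A *$\mathcal G$-circuit* is a rooted directed acyclic graph with four kinds of nodes:

1. leaves, labeled by a variable or by $1$;
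2. sums, which take convex combinations of their children;
3. products of children with disjoint scopes;
4. compositions by a gate in $\mathcal G$, with children $f_{i,a}$, such that the blocks $B_i=\bigcup_a\operatorname{scope}(f_{i,a})$ are disjoint.

The *scope* of a node is the set of variables at the leaves below it. The *size* of the circuit is its number of edges.

Subcircuits may be shared, depth is unrestricted, and the description of a gate costs nothing. If $\mathcal G$ contains the DPPs, the model includes decomposable PCs, PCs with DPP leaves, and SimplePGCs.

### 2.2 Minors of a Gate

To describe a composition after some variables have been observed, we need an unnormalized version of Definition 1. *Padding* a gate means appending inputs that always equal $0$.

**Definition 3.** Let $(B_1,\dots,B_m)$ partition a set of bits, with empty parts allowed. Let $\alpha$ be a gate, padded to $m$ inputs if necessary. An *$\alpha$-mixture* over this partition is a function
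$$F(x)=\sum_{\mathbf a}\alpha(\mathbf a)\prod_{i=1}^m\varphi_{i,a_i}(x_{B_i}),\qquad \varphi_{i,a}\ge0. \tag{1}$$
A *minor* of $\alpha$ is a distribution of this form in which each part has at most one bit. A distribution is an *excluded minor* of $\mathcal G$ if it is not a limit of minors of gates in $\mathcal G$.

Two properties follow directly from (1).

- **Restriction.** Fixing bits, summing out bits and rescaling turn an $\alpha$-mixture into an $\alpha$-mixture over the induced partition.
- **Rank.** View $F$ as a matrix, with rows indexed by the bits of one part and columns by all other bits. This matrix has rank at most $d$.

To *tilt* a gate, or apply an external field, is to multiply $\alpha(\mathbf a)$ by $\prod_i\theta_i(a_i)$ for positive functions $\theta_i$, and renormalize. A nonempty family is *hereditary* if it is closed under tilting, marginalization, padding and permutation of inputs.

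**Proposition 1.** *Let $d=2$, and let $\mathcal G_0$ be the union of the following three families:*

1. *distributions with generating polynomial $\det(I-K+KZ)$, where $Z=\operatorname{diag}(z_i)$ and $K$ is a real matrix, not necessarily symmetric;*
2. *strongly log-concave distributions, meaning that the generating polynomial and each of its partial derivatives of every order is zero or log-concave on the positive orthant;*
3. *log-supermodular distributions, meaning that $\alpha(\mathbf a\vee\mathbf a')\,\alpha(\mathbf a\wedge\mathbf a')\ge\alpha(\mathbf a)\,\alpha(\mathbf a')$.*

*Then $\mathcal G_0$ is hereditary and has an excluded minor on seven bits.*

The first family contains all DPPs, including nonsymmetric ones (Gartrell et al., 2019). The second contains all strongly Rayleigh distributions (see Robinson et al., 2019). Under a standard complexity assumption, some of these have no small PGC (Bläser, 2023). The third contains ferromagnetic Ising models with arbitrary fields.

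### 2.3 Measuring Approximation

We use the affinity $\operatorname{Aff}(p,q)=\sum_x\sqrt{p(x)q(x)}$. It does not decrease under marginalization, and it satisfies the standard inequalities
$$\operatorname{TV}(p,q)\ge1-\operatorname{Aff}(p,q),\qquad \operatorname{KL}(p\|q)\ge-2\log\operatorname{Aff}(p,q),\qquad \operatorname{Aff}(p,q)\le e^{-\|p-q\|_1^2/8}. \tag{2}$$

## 3 Compositional Circuits Do Not Subsume PGCs

### 3.1 Gates with an Excluded Minor

**Theorem 1.** *Suppose $\mathcal G$ has an excluded minor. Then there is $c>0$ such that, for all sufficiently large $n$, some distribution $p$ on $n$ bits has a PGC of size $O(n^4)$ and satisfies*
$$\operatorname{Aff}(p,q)\le\sqrt M\,2^{-cn}$$
*for every $q$ represented by a $\mathcal G$-circuit of size at most $M$, where $M\ge1$.*

Combining this with Proposition 1 and (2) gives the following.

**Corollary 1.** *There are $c>0$ and polynomial-size PGCs $p_n$ on $n$ bits such that, for large $n$, every $\mathcal G_0$-circuit $q$ of size at most $2^{cn}$ has*
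$$\operatorname{TV}(p_n,q)\ge1-2^{-cn/2}\qquad\text{and}\qquad\operatorname{KL}(p_n\|q)\ge cn.$$

For hereditary families, the hypothesis of Theorem 1 is also necessary.

**Corollary 2.** *For a hereditary family $\mathcal G$, exactly one of the following holds:*

1. *every distribution on $n$ bits is a limit of $\mathcal G$-circuits of size $O(n)$;*
2. *the conclusion of Theorem 1 holds for $\mathcal G$.*

Thus a hereditary family that approximates all polynomial-size PGCs in size $2^{o(n)}$ already approximates every distribution in linear size.

### 3.2 Smaller PGCs as Gates

We now drop all structural assumptions and bound only the size of a gate. Write each input symbol in binary. The *complexity* of a gate is the least size of a PGC for the resulting distribution on bits. For $d=2$, this is just its PGC size.

**Theorem 2.** *There are $c,C>0$, depending only on $d$, such that the following holds for all sufficiently large $n$ and all $s$ with $n^4\le s\le2^{cn}$. Some distribution $p$ on $n$ bits has a PGC of size at most $Cs$ and satisfies*
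$$\operatorname{Aff}(p,q)\le\sqrt M\,2^{-cn/\log s}$$
*for every $q$ represented by a compositional circuit of size at most $M$, where $M\ge1$, whose gates have complexity at most $s$.*

Three remarks put these bounds in context.

1. Theorem 1 is optimal up to the constant in the exponent. Every distribution has a circuit of size $O(2^n)$ that uses only sums and products.
2. The gap between $s$ and $Cs$ in Theorem 2 is optimal up to the constant, because $p$ is itself a gate of complexity at most $Cs$. For our $p$, the exponent is also tight up to a constant and an additive $O(s)$ in size: Lemma 1 gives a circuit without gates of size $2^{O(n/\log s)}+O(s)$.
3. Suppose $\mathcal G$ is closed under marginalization and its $m$-input gates have complexity $m^{O(1)}$. After marginalizing inputs with empty blocks, every gate in a circuit has at most $n$ inputs. By Theorem 2, some polynomial-size PGCs then require $\mathcal G$-circuits of size $2^{\Omega(n/\log n)}$.

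## 4 The Separating Distribution

We take spanning trees of an expander, as Chattopadhyay et al. (2022) do. We then hide each pointer behind a table, in the spirit of the gadgets used in lifting theorems (Raz & McKenzie, 1999).

### 4.1 Encoded Spanning Trees

There is $\gamma>0$ such that, for every even $k\ge4$, some 3-regular graph on $k$ vertices has at least $\gamma|U|$ edges leaving each vertex set $U$ with $|U|\le k/2$ (Bollobás, 1988). Fix such a graph $\Gamma$ on $\{1,\dots,k\}$, with $k\ge2d$. We call its vertices *sites*.

Two distinct sites are *neighbors* if their distance in $\Gamma$ is less than $2d$. Add a root $0$, and let $N(v)$ consist of the root and the neighbors of $v$. Then $|N(v)|\le D$ for a constant $D$.

Each site $v$ owns $b\ge2$ bits $x_v$ and has a *table*
$$h_v:\{0,1\}^b\to N(v).$$
We say that $v$ *points to* $h_v(x_v)$. A table is *spread* if, on every subcube of dimension greater than $b/2$, it takes each value in $N(v)$ on at least a $1/(2D)$ fraction of the points. All our tables will be spread.

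**Definition 4.** A string $x\in\{0,1\}^{kb}$ is *valid* if the pointers lead from every site to the root. The distribution $p$ is uniform on the valid strings.

**Lemma 1.** *The distribution $p$ has a PGC of size $O(k^4+k2^b/b)$. It also has a circuit of size $O(kD^k+k2^b/b)$ that uses only the sums and products of Definition 2.*

Extend each edge of $\Gamma$ to a connected set of $2d$ sites, and call these sets *cells*. Any two sites in a cell are neighbors. An assignment to the bits of a cell $T$ is *closed* if the pointers lead from every site of $T$ to the root without leaving $T$. It is *cyclic* if the pointers contain a cycle inside $T$.

A *local law* on $T$ is the distribution of the bits of $T$ under $p$, conditioned on a positive-probability event about the other bits. The next lemma is the only property of $p$ that the lower bounds use.

**Lemma 2.** *Every local law is zero on cyclic assignments and takes one common value $\lambda\ge2^{-2db}$ on closed assignments.*

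### 4.2 From Circuits to Cells

A set of bits is the *home* of a site if it contains more than half of that site's bits. A partition of the bits is *balanced* if no part is the home of more than $k/2$ sites. A site is *homeless* if no part is its home.

The following lemma adapts the usual decomposition of monotone circuits (Valiant, 1980; Martens & Medabalimi, 2014). Each term keeps one gate, and everything above or below that gate is absorbed into arbitrary nonnegative functions. This is why nesting depth plays no role.

**Lemma 3.** *A $\mathcal G$-circuit of size at most $M$, where $M\ge1$, on the $kb$ bits represents a convex combination of at most $M$ distributions. Each is an $\alpha$-mixture over a balanced partition, for some $\alpha\in\mathcal G$. If $\mathcal G$ consists of all gates of complexity at most $s$, and $n\ge kb$, then each $\alpha$ can be taken to have $n$ inputs and each partition $n$ parts.*

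A cell is *split* if it contains a homeless site or two sites with different homes.

**Lemma 4.** *There is a constant $\beta\in(0,1)$ such that every balanced partition has at least $\beta k$ pairwise disjoint split cells.*

Fix a gate $\alpha$ and a partition. A cell $T$ is *$\delta$-hard* if $\|\mu-F\|_1\ge\delta$ for every local law $\mu$ on $T$ and every $\alpha$-mixture $F$ over the partition induced on the bits of $T$.

**Lemma 5.** *If there are $r$ pairwise disjoint $\delta$-hard cells, then every distribution $\nu$ that is an $\alpha$-mixture over the partition satisfies $\operatorname{Aff}(p,\nu)\le e^{-\delta^2r/8}$.*

### 4.3 Split Cells Are Hard

Consider first a split cell in which every site has a home. For example, let $d=2$, and suppose that the home of $u$ differs from those of $v$ and $w$. Let the fourth site point to the root. By Lemma 2, a local law has the following values.

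| | $v\to u,\ w\to u$ | $v\to0,\ w\to u$ | $v\to0,\ w\to0$ |
|---|:-:|:-:|:-:|
| $u\to0$ | $\lambda$ | $\lambda$ | $\lambda$ |
| $u\to v$ | $0$ | $\lambda$ | $\lambda$ |
| $u\to w$ | $0$ | $0$ | $\lambda$ |

This matrix has rank three, whereas a binary gate input allows only rank two. To state the general result, put $\delta_0=\frac12(2D)^{-2d}$.

**Lemma 6.** *With spread tables, every split cell without a homeless site is $\delta_0$-hard, for every gate.*

For a homeless site, the bits are divided among several gate inputs, and the restrictions on the gate become relevant.

**Lemma 7.** *Suppose $\mathcal G$ has an excluded minor. Then there are constants $b$ and $\delta>0$ and, for every even $k\ge2d$, spread tables with the following property. For every $\alpha\in\mathcal G$ and every partition, each cell containing a homeless site is $\delta$-hard.*

A gate of large complexity can store some tables. The next lemma says that it cannot store many of them.

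**Lemma 8.** *There is a constant $A\ge1$ such that the following holds for large $n$ and $n^4\le s\le2^{n/(4d)}$. Let $k$ be the largest even integer at most $n/(2\log s)$, and let*
$$b=\left\lceil\log\frac{As\log s}{k}\right\rceil .$$
*There are spread tables with the following property. Each gate with $n$ inputs and complexity at most $s$ has a set of fewer than $\beta k/2$ exceptional sites. For every partition into $n$ parts, each cell containing a homeless site that is not exceptional is $\delta_0$-hard.*

### 4.4 Deriving the Theorems

In both proofs $kb\le n$, and we extend $p$ by setting the remaining bits to zero. We may marginalize these bits in a competing circuit by replacing their leaves with $1$. This preserves its size and does not decrease the affinity.

Write $q=\sum_jw_j\nu_j$ as in Lemma 3. Subadditivity of the square root and Cauchy–Schwarz give
$$\operatorname{Aff}(p,q)\le\sum_j\sqrt{w_j}\,\operatorname{Aff}(p,\nu_j)\le\sqrt M\,\max_j\operatorname{Aff}(p,\nu_j). \tag{3}$$

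*Proof of Theorem 1.* Take $b$ and the tables from Lemma 7, with $k$ the largest even integer at most $n/b$. Lemma 1 gives a PGC of size $O(n^4)$. For each $\nu_j$, Lemma 4 supplies at least $\beta k$ disjoint split cells. By Lemmas 6 and 7, all of them are $\min(\delta,\delta_0)$-hard. Lemma 5 gives $\operatorname{Aff}(p,\nu_j)\le2^{-\Omega(n)}$, and (3) completes the proof. ∎

*Proof of Theorem 2.* Require $c\le1/(4d)$, and take $k$, $b$ and the tables from Lemma 8. Since $k\le n\le s^{1/4}$, for large $n$ we have
$$\tfrac34\log s\le b\le2\log s. \tag{4}$$
Hence $kb\le n$, and Lemma 1 gives a PGC of size $O(k^4+s\log s/b)=O(s)$.

For each $\nu_j$, take the disjoint split cells of Lemma 4 and discard those containing an exceptional site. At least $\beta k/2$ cells remain. By Lemmas 6 and 8, they are $\delta_0$-hard. Since $k\ge n/(4\log s)$, Lemma 5 and (3) give the stated bound. ∎

## 5 Conclusion and Open Directions

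Sums, products and hierarchical composition guarantee valid distributions, but this guarantee can cost an exponential factor in size, even for rough approximation. The loss occurs for every family of gates with an excluded minor. For polynomial $s\ge n^4$, a loss of $2^{\Omega(n/\log n)}$ occurs even when the gates are arbitrary PGCs of size $s$ and the target has size $O(s)$.

Our proofs need nonnegative sum weights, disjoint blocks and a fixed alphabet for gate inputs. It remains open whether a complete method for building valid PGCs can be obtained by allowing growing alphabets or controlled overlap between blocks. We also do not know whether another distribution improves the exponent in Theorem 2 to $\Omega(n)$.

## A Proofs

### A.1 Hereditary Families

**Lemma 9.** *Let $\mathcal G$ be hereditary. Every $t$-bit minor of a gate in $\mathcal G$ is a limit of distributions of the following form: draw $\mathbf a$ from a $t$-input gate in $\mathcal G$, and then draw the bits independently, bit $i$ from a law depending only on $a_i$.*

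*Proof.* By a small perturbation and renormalization, we may assume that all functions $\varphi_{i,a}$ in (1) are positive. Tilt the padded gate by $\theta_i(a)=\sum_y\varphi_{i,a}(y)$, and replace $\varphi_{i,a}$ by the distribution $\varphi_{i,a}/\theta_i(a)$. This does not change the minor. Now marginalize the inputs with empty parts and reorder the others. ∎

*Proof of Corollary 2.* If $\mathcal G$ has an excluded minor, Theorem 1 applies. Otherwise every distribution is a limit of those described in Lemma 9. On $n$ bits, each of these has a $\mathcal G$-circuit of size $O(n)$. The two alternatives are incompatible because affinity is continuous. ∎

*Proof of Proposition 1.* All three families are closed under padding and permutation.

In the first family, marginalization takes a principal submatrix of $K$. Tilting replaces $Z$ by $\Lambda Z$ for a positive diagonal matrix $\Lambda$. The matrix $Q=I-K+K\Lambda$ has positive determinant, since this determinant is a generating polynomial evaluated at a positive point. Moreover,
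$$\det(I-K+K\Lambda Z)=\det(Q)\det(I-K'+K'Z),\qquad K'=Q^{-1}K\Lambda.$$

Strong log-concavity is preserved by positive rescaling of variables and by setting a variable to $1$. Log-supermodularity is clearly preserved by tilting, and it is preserved by marginalization (Karlin & Rinott, 1980). Hence $\mathcal G_0$ is hereditary.

Let $\pi$ be a distribution whose support is exactly the even-weight strings in $\{0,1\}^7$. Suppose $\pi$ is a limit of minors. By Lemma 9 and compactness, $\pi$ has the form described there, with a gate $\alpha$ that is a limit of seven-input gates from one of the three families.

For each $\mathbf a$ in the support of $\alpha$, the conditional law of the bits is a product distribution supported on even-weight strings. It is therefore a point mass, so bit $i$ is a function of $a_i$. This function is not constant, because bit $i$ takes both values under $\pi$. Thus $\alpha$ is obtained from $\pi$ by complementing some coordinates, and its support is a parity class. We consider the three families in reverse order.

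*Log-supermodular gates.* The defining inequality is preserved by limits. A parity class contains two strings that read $01$ and $10$ on two coordinates and agree elsewhere. Their join has the other parity, which violates the inequality.

*Strongly log-concave gates.* Each partial derivative $f$ satisfies $f((x+y)/2)^2\ge f(x)f(y)$ on the nonnegative orthant, and this is preserved by limits. For each of five variables of $\alpha$, either differentiate in it or set it to zero, choosing the parity so that the result is $\sigma+\tau z_1z_2$ with $\sigma,\tau>0$. This polynomial violates the inequality at $x=(0,0)$ and $y=(\eta,\eta)$ for small $\eta>0$.

*Determinantal gates.* These lie in the image of a polynomial map in the $49$ entries of $K$. Their limits, with any coordinates complemented, therefore lie in a finite union of algebraic sets of dimension at most $49$. The possible distributions $\pi$ form an open simplex of dimension $63$. Any $\pi$ outside that union is an excluded minor. ∎

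### A.2 The Distribution

*Proof of Lemma 1.* For $a\in N(v)$, let
$$w_{v,a}=\sum_{y:\,h_v(y)=a}z_v^{\,y},$$
where $z_v$ denotes the $b$ variables of site $v$. Define a $k\times k$ matrix by $L_{vv}=\sum_{a\in N(v)}w_{v,a}$, by $L_{vu}=-w_{v,u}$ for neighbors $u$ of $v$, and by zero elsewhere.

The directed matrix-tree theorem (Chaiken & Kleitman, 1978) states that
$$\det L=\sum_{(a_v)}\prod_vw_{v,a_v}, \tag{5}$$
where the sum ranges over the pointer choices that lead every site to the root. The right side is $\sum_{x\text{ valid}}z^x$, a positive multiple of $p$. The determinant has a division-free circuit of size $O(k^4)$ (Berkowitz, 1984).

We compute each $w_{v,a}$ by the method of Lupanov (1958). Choose an integer $j\ge0$ with $b/4<2^j\le b/2$. There are at most $2^{b/2}$ multiaffine polynomials with coefficients in $\{0,1\}$ in the first $j$ variables. Compute all of them, using $O(b2^{b/2})$ edges. Then expand $w_{v,a}$ in the other variables by the rule $f=f_0+z_if_1$, using $O(2^{b-j})$ edges. The total is $O(2^b/b)$.

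These circuits for $w_{v,a}$ have nonnegative weights and disjoint products. Deleting zero nodes and normalizing the others puts them in the form of Definition 2. Summing the at most $D^k$ terms in (5), with suitable weights, proves the second claim. ∎

*Proof of Lemma 2.* A cyclic assignment has no valid extension.

Suppose $(y',x')$ is valid, where $y'$ assigns the bits of $T$ and $x'$ assigns the rest. If $y$ is closed, then $(y,x')$ is also valid. Indeed, the path from any outside site is unchanged until it reaches the root or enters $T$, and from $T$ it now leads to the root.

Thus every closed assignment has the largest possible number of valid extensions within the conditioning event. It attains the maximum of the local law, and this maximum is at least $2^{-2db}$. ∎

### A.3 From Circuits to Cells

*Proof of Lemma 3.* Call a set of bits *heavy* if it is the home of more than $k/2$ sites, and *light* otherwise. Two disjoint sets cannot both be heavy, and singletons are light. A node is heavy if its scope is. Write $q_\xi$ for the polynomial at node $\xi$. The blocks of a product node are the scopes of its children.

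A product of nonnegative functions on the parts of a partition is an $\alpha$-mixture for every $\alpha$. To see this, add empty parts or padded inputs as needed, and choose $\varphi_{i,a}$ independent of $a$. If the root is light, the output is such a product, over its scope and the remaining singletons. We may therefore assume that the root is heavy.

Call a heavy node *terminal* if it is a product or composition with only light blocks. For every other heavy node $\xi$, define a heavy set $H_\xi$. If $\xi$ is a sum, $H_\xi$ is its scope. Otherwise, $H_\xi$ is its unique heavy block. In both cases,
$$q_\xi=\sum_{e=(\eta\to\xi)}c_e\,q_\eta. \tag{6}$$
Here $e$ ranges over all incoming edges for a sum, and over the edges belonging to the heavy block otherwise. Each such $\eta$ has scope inside $H_\xi$. Each $c_e$ is multiaffine, has nonnegative coefficients, and uses only variables in $\operatorname{scope}(\xi)\setminus H_\xi$.

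Apply (6) repeatedly from the root, stopping at terminal nodes and light nodes. Collecting terms gives
$$q=\sum_{\xi\text{ terminal}}C_\xi\,q_\xi+\sum_{\substack{e=(\eta\to\xi)\text{ as in (6)}\\ \eta\text{ light}}}C_e\,q_\eta.$$
Along any path, the factors $c_e$ use disjoint sets of variables. Hence $C_\xi$ and $C_e$ are multiaffine with nonnegative coefficients. Also, $C_\xi$ avoids $\operatorname{scope}(\xi)$, and $C_e$ avoids $H_\xi$. Charging each terminal node to one of its incoming edges shows that there are at most $M$ terms.

Now view each term as a function on strings through its coefficients.

- The term $C_\xi q_\xi$ is a product, or an $\alpha$-mixture for the gate at $\xi$. Its parts are the blocks of $\xi$ and the complement of $\operatorname{scope}(\xi)$, which is attached to a padded input. All these parts are light.
- The term $C_eq_\eta$ is a product. Its parts are $\operatorname{scope}(\eta)$, the complement of $H_\xi$, and the singletons of $H_\xi\setminus\operatorname{scope}(\eta)$, whose bits are zero. These parts are also light.

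Normalizing the nonzero terms proves the first assertion.

For the second, use the constant gate, with generating polynomial $1$, for products. At a composition node, all children in an empty block equal $1$, so that input can be marginalized. This sets variables of the gate's PGC to $1$ and does not increase its size. If the complement of the scope is empty, absorb the scalar $C_\xi$ into another part. At most $kb\le n$ parts remain. Padding to $n$ inputs leaves the generating polynomial of the gate unchanged. ∎

*Proof of Lemma 4.* Group the sites by their homes, with each homeless site in a group of its own. Every group has at most $k/2$ sites. By expansion, at least $\gamma k/2$ edges of $\Gamma$ join different groups, and their cells are split.

If the cells of two edges intersect, the edges are within distance $4d$ in $\Gamma$. Each cell therefore meets the cells of only a bounded number of edges. Greedy selection gives $\Omega(k)$ disjoint split cells. ∎

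*Proof of Lemma 5.* Marginalize $p$ and $\nu$ to the $r$ cells, and write $y_i$ for the bits of cell $i$. Then
$$\operatorname{Aff}(p,\nu)\le\sum_{y_1,\dots,y_r}\ \prod_{i=1}^r\sqrt{p(y_i\mid y_{<i})\,\nu(y_i\mid y_{<i})},$$
where prefixes of probability zero under either distribution are omitted.

The distribution $p(\cdot\mid y_{<i})$ is a local law. By the restriction property, $\nu(\cdot\mid y_{<i})$ is an $\alpha$-mixture over the induced partition. Their affinity is at most $e^{-\delta^2/8}$, by hardness and (2). Sum over $y_r$, then over $y_{r-1}$, and so on. ∎

### A.4 Hard Cells

Let $\|\cdot\|_\infty$ denote the maximum absolute row sum of a matrix. If $Q$ is invertible and $Q'$ is singular, then
$$\sum_{i,j}|Q_{ij}-Q'_{ij}|\ \ge\ \|Q-Q'\|_\infty\ \ge\ 1/\|Q^{-1}\|_\infty. \tag{7}$$
Indeed, a nonzero vector $x$ with $Q'x=0$ satisfies $x=Q^{-1}(Q-Q')x$.

*Proof of Lemma 6.* Let $T$ be the cell, $\mu$ a local law and $F$ an $\alpha$-mixture. Let $B$ be the home of one site of $T$. Let $T'$ consist of the sites of $T$ with home $B$, and put $T''=T\setminus T'$. Both sets are nonempty.

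Fix an arbitrary assignment $\rho$ to the bits of $T'$ outside $B$ and the bits of $T''$ inside $B$. Each site keeps more than $b/2$ free bits. The restriction of $F$ is a matrix indexed by the free bits of $T'$ and those of $T''$, and its rank is at most $d$.

One of $T',T''$ contains $d$ distinct sites $v_1,\dots,v_d$. Let that side index the columns, and choose a site $u$ on the row side. Put $v_0=0$. For $0\le i,j\le d$, define the following sets.

- $R_i$ consists of the rows in which $u$ points to $v_i$ and all other row sites point to the root.
- $C_j$ consists of the columns in which $v_{j+1},\dots,v_d$ point to $u$ and all other column sites point to the root.

Assignments in $R_i\times C_j$ are closed when $i\le j$ and cyclic when $i>j$. Choose one row from each $R_i$ and one column from each $C_j$, uniformly and independently. By Lemma 2, the selected submatrix of $\mu$ is $\lambda$ times the upper triangular all-ones matrix of order $d+1$. The inverse of that all-ones triangular matrix has maximum absolute row sum $2$. The selected submatrix of $F$ is singular. By (7), the sum of $|\mu-F|$ over the selected entries is at least $\lambda/2$.

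Let $N_\rho$ be the number of assignments extending $\rho$. Since the tables are spread, $|R_i||C_j|\ge(2D)^{-2d}N_\rho$. The sets $R_i\times C_j$ are disjoint, so taking expectations gives
$$\frac\lambda2\le\frac{(2D)^{2d}}{N_\rho}\sum_{y\text{ extending }\rho}|\mu(y)-F(y)|.$$
Summing over $\rho$ yields $\|\mu-F\|_1\ge\delta_0\lambda2^{2db}\ge\delta_0$. ∎

The last two proofs share two observations.

First, choose every entry of $h_v$ independently and uniformly from $N(v)$. By Hoeffding's inequality and a union bound over values and subcubes,
$$\Pr[h_v\text{ is not spread}]\le D\,3^b\exp\!\big(-2^{b/2}/(2D^2)\big). \tag{8}$$

Second, let $u,v$ be distinct sites of a cell. A *probe* is an assignment to the sites of the cell other than $u$, in which $v$ points to $u$ and the rest point to the root. With spread tables, probes form at least a $(2D)^{-(2d-1)}$ fraction of these assignments. For every probe $\rho$ and local law $\mu$, Lemma 2 gives
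$$\mu(y,\rho)=\lambda\ \text{ if }h_u(y)=0,\qquad\quad\mu(y,\rho)=0\ \text{ if }h_u(y)=v. \tag{9}$$

*Proof of Lemma 7.* The excluded minors on a given number of bits form an open set. Choose one, $\pi$, whose probabilities are multiples of $2^{-j}$ for some $j$. It is a marginal of the uniform distribution on
$$U=\{(y,i):0\le i<2^j\pi(y)\}\subseteq\{0,1\}^t,$$
where $i$ is written with $j$ bits. Marginalization is continuous and takes minors to minors, so this uniform distribution is also excluded.

Consequently, there is $\varepsilon\in(0,1]$ such that $\|\mathbf 1_U-F\|_1\ge\varepsilon$ for every $\alpha\in\mathcal G$ and every $\alpha$-mixture $F$ on $t$ bits whose parts have at most one bit. Otherwise, normalization would give minors converging to the uniform distribution on $U$.

Let $E=\{(y,y):y\in\{0,1\}^d\}$. Say that $h_u$ *contains* a pattern $P\subseteq\{0,1\}^\ell$ if the following holds for every neighbor $v$ and every sequence of $\ell$ distinct bit positions: the other bits can be fixed so that $h_u$ equals $0$ on $P$ and $v$ outside $P$. A random table fails to contain $P$ with probability at most
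$$D\,b^\ell\big(1-D^{-2^\ell}\big)^{2^{b-\ell}}.$$
This bound and (8) tend to zero as $b$ grows. For a sufficiently large constant $b\ge2dt$, we can therefore give each site a spread table containing both $U$ and $E$.

Let $u$ be a homeless site in a cell, let $\mu$ be a local law, and let $F$ be an $\alpha$-mixture. Choose another site $v$ of the cell and fix a probe.

*Case 1: the bits of $u$ meet at least $t$ parts.* Choose $t$ positions in distinct parts, and fix the other bits of $u$ to obtain the pattern $U$. By (9), $\mu$ restricts to $\lambda\mathbf 1_U$. The restriction of $F$ is an $\alpha$-mixture whose parts have at most one bit. Hence $\|\mu-F\|_1\ge\lambda\varepsilon$.

*Case 2: they meet fewer than $t$ parts.* Some part contains at least $d$ bits of $u$. Since $u$ is homeless, at least $b/2\ge d$ of its bits lie outside that part. Choose $d$ positions inside and $d$ outside, and fix the other bits to obtain $E$. Then $\mu$ restricts to $\lambda$ times the identity matrix of order $2^d$. The restriction of $F$ has rank at most $d<2^d$. By (7), $\|\mu-F\|_1\ge\lambda$.

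Thus $\delta=\varepsilon2^{-2db}$ suffices. ∎

*Proof of Lemma 8.* Choose all tables independently at random. By (4), which follows directly from the definition of $b$, we have $2^b\ge s^{3/4}\ge k$. Hence (8) shows that all tables are spread with probability $1-o(1)$.

For a site $u$, a neighbor $v$ and a set $Y\subseteq\{0,1\}^b$, call $y$ an *error* if either

- $h_u(y)=0$ and $y\notin Y$, or
- $h_u(y)=v$ and $y\in Y$.

Call $u$ *exceptional* for $\alpha$ if there are a neighbor $v$ and an $\alpha$-mixture $F$ on the bits of $u$, with $n$ parts of at most $b/2$ bits each, such that $Y=\{y:F(y)>1/2\}$ has at most $2^b/(2D)$ errors.

*Step 1: sites that are not exceptional give hard cells.* Let $u$ be homeless and not exceptional, and let $v$ be another site in a cell containing $u$. Let $\mu$ be a local law and $F$ an $\alpha$-mixture on the cell. For each probe $\rho$, the function $F(\cdot,\rho)/\lambda$ is an $\alpha$-mixture of the kind just described. Its threshold set therefore has more than $2^b/(2D)$ errors. By (9), each error contributes at least $\lambda/2$ to $\|\mu-F\|_1$. Summing over probes gives
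$$\|\mu-F\|_1\ge\frac{2^{(2d-1)b}}{(2D)^{2d-1}}\cdot\frac{2^b}{2D}\cdot\frac\lambda2\ge\delta_0.$$

It remains to show that, with probability $1-o(1)$, no gate has $r=\lceil\beta k/2\rceil$ exceptional sites.

*Step 2: parameterizing the gates.* We use the standard idea of treating circuit coefficients as low-degree polynomials in few parameters (see Raz, 2010).

Convert a PGC of size at most $s$ into a program with a fixed number $\ell=O(s)$ of steps. Each step is a product or a linear combination of two operands, which are earlier values, variables or $1$. Subtract from every value its constant term. Each resulting value has the form
$$g_j=\theta_jg+\theta_j'g'+\theta_j''gg',$$
where $g,g'$ are earlier resulting values, variables or zero. There are $O(n)$ variables, and hence $s^{O(s)}$ choices of operands for the whole program.

Fix one such choice and regard the $\theta$'s as free parameters. For $i\ge1$, the coefficient of a degree-$i$ monomial in $g_j$ has degree at most $(2i-1)j$ in these parameters. This follows by induction on $j$. The linear terms have degree at most $1+(2i-1)(j-1)$. The product term has degree at most $1+(2i-2)(j-1)$, because neither factor has a constant term.

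Add one parameter for the constant term of the output. All probabilities $\alpha(\mathbf a)$ are now polynomials of degree $O(ns)$ in $O(s)$ parameters.

*Step 3: counting threshold sets.* We count the tuples $(Y_1,\dots,Y_r)$ of threshold sets obtained from $r$ mixtures that share one gate. There are at most $n^{br}$ choices for their partitions. Each mixture uses at most $dn+db2^{b/2}$ values of the functions $\varphi_{i,a}$.

Fix the partitions and the operands of the program. The $r2^b$ numbers $F_j(y)-1/2$ are then polynomials of degree $O(ns)$ in
$$P=O\big(s+rn+rb2^{b/2}\big)$$
real parameters. By Warren's theorem, $N$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(22\Delta N)^P$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995). Here $\Delta N=s^{O(1)}$.

Include also the at most $2^kD^r$ choices of $r$ distinct sites and one neighbor for each. The natural logarithm of the total number of candidates is at most
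$$C_0\big(s+rn+rb2^{b/2}\big)\log s, \tag{10}$$
where $C_0$ depends only on $d$. This list of candidates does not depend on the tables.

*Step 4: the union bound.* Fix a candidate. At each of its sites, each $y$ is an error with probability at least $1/D$, and all these events are independent. By Hoeffding's inequality, the probability that all $r$ sites have at most $2^b/(2D)$ errors is at most
$$\exp\!\big(-r2^b/(2D^2)\big).$$

We have $r2^b\ge(\beta A/2)\,s\log s$. Choose $A$ so large that $C_0s\log s\le r2^b/(8D^2)$. Since $n\le s^{1/4}$, inequality (4) gives $(n+b2^{b/2})\log s=o(2^b)$. For large $n$, the quantity (10) is therefore at most $r2^b/(4D^2)$.

The probability that some gate has $r$ exceptional sites is thus at most $\exp(-r2^b/(4D^2))=o(1)$. Hence some choice of spread tables gives every gate at most $r-1<\beta k/2$ exceptional sites. ∎
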